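# A Short Proof of Quantum Learning Advantage Under Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Kieferová and Abbas state an exponential separation between quantum and classical statistical query learning (QSQ and SQ) for permutation-invariant functions. We give a short, self-contained proof based on one operation: complementing a row of an adjacency matrix. (i) This operation yields both the classical lower bound and an exact quantum learner for every tolerance below $1/2$. Our class is a subclass of theirs, and we show that their full class cannot be learned exactly at constant tolerance. (ii) Their QSQ lower bound for general symmetries follows from one use of Bessel's inequality. (iii) Their tolerance-based separation holds with a linear number of queries, and linearly many can be necessary.

## 1 Introduction

Symmetry shrinks a function class, but it need not make the class easy to learn. Kiani et al. [KLL+24] made this precise in the statistical query model of Kearns [Kea98]. Among their hard examples are parities of the degree counts of a random directed graph. These functions are invariant under vertex permutations and are computed by small graph neural networks. Ordinary parities are also hard for SQ learners, yet Arunachalam, Grilo and Yuen [AGY20] learn them with one quantum statistical query per bit. This suggests a question:

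> *Can a parity of degree counts also be read off one bit at a time?*

Nguyen, Kieferová and Abbas [NKA26] take up this question in their main separation theorem. For the classical half, they invoke the random-graph analysis of [KLL+24]. For the quantum half, they compute the degree-count parities into a new register and Fourier sample that register. This step has a gap: the new register remains entangled with the graph, so different graphs do not interfere.

We instead find an involution on graphs that flips one chosen parity bit. Being a bijection, it shows that the parity bits are nearly uniform, which gives classical hardness. Being an involution, it has a Hermitian permutation matrix, which gives the quantum query. The proof needs no Fourier sampling and no statistical dimension. Its only estimate on random graphs is that each central degree is likely to occur.

Two ideas come from the works above. Attention to the typical degrees is from [KLL+24]. Learning a parity by testing the influence of each bit is from [AGY20, Lemma 4.2].

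### 1.1 Our results

**Permutation-invariant separation.** Our main result is [NKA26, Theorem 1], with explicit exponents and the same range of tolerances.

**Theorem 1** (Informal; see Theorems 4 and 5). *There is a class of permutation-invariant functions on $n$-vertex directed graphs with the following property. For every $\tau\in(0,1/2)$, a QSQ algorithm learns it exactly with $O(\sqrt n)$ queries, each using $\mathrm{poly}(n)$ gates. Every SQ algorithm needs $\tau^2\,2^{\Omega(\sqrt n)}$ queries to reach error $1/4$.*

The witness proposed in [NKA26, Theorem 5] is the class of all degree-count parities. That statement is false (Proposition 1), so we use the parities supported on central degrees.

**Lower bounds under general symmetry.** We next prove [NKA26, Theorem 2], without the restrictions on the tolerance and on the family of observables made in its formal versions.

**Theorem 2** (Informal; see Theorems 6 and 7). *Let a group act on $\{0,1\}^n$ with orbits of measures $p_1,\dots,p_r$. Learning the invariant Boolean functions takes $\Omega(\tau^2/\sum_jp_j^2)$ classical queries and $\Omega(\tau^2/\max_jp_j)$ quantum queries.*

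**Tolerance-based separation.** Finally, we recover the separation in [NKA26, Theorem 3] and correct its logarithmic query count.

**Theorem 3** (Informal; see Theorem 8). *Let $\mathcal S$ consist of functions with disjoint supports of measure $\zeta$, and let $2\zeta<\tau<\sqrt{2\zeta-\zeta^2}$. SQ algorithms cannot identify the target, while $|\mathcal S|-1$ quantum queries suffice. In general $\Omega(|\mathcal S|)$ are needed.*

## 2 Background

### 2.1 Notation

Inputs are drawn from the uniform measure $\mu$ on a finite set $\mathcal X$. The error of a hypothesis $h$ for a target $f:\mathcal X\to\{0,1\}$ is $\mu(h\ne f)$. The quantum example of $f$ is
$$|\psi_f\rangle=|\mathcal X|^{-1/2}\sum_{x}|x,f(x)\rangle .$$
We write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, and $\|M\|$ for the operator norm.

### 2.2 Quantum statistical queries model

A *classical query* is a map $\phi:\mathcal X\times\{0,1\}\to[-1,1]$. A *quantum query* is a Hermitian matrix $M$ with $\|M\|\le1$. Their values on a target $f$ are
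$$\phi(f)=\mathbb E_x\,\phi(x,f(x)),\qquad M(f)=\langle\psi_f|M|\psi_f\rangle .$$
Thus classical queries are the diagonal quantum queries. An oracle of tolerance $\tau>0$ may return any number within $\tau$ of the value. A learner may be adaptive and randomized. It must succeed with probability at least $2/3$ for every target and every such oracle.

Our lower bounds use two standard lemmas, which we prove here. The first is the adversary argument of [Kea98, BFJ+94]; see [AHS23] for its quantum use.

**Lemma 1** (Default answers). *Let $f$ be a random target, and suppose that each fixed output is successful with probability at most $1/2$. Suppose that every allowed query $Q$ has a number $c_Q$ with $\mathbb P_f(|Q(f)-c_Q|>\tau)\le\eta$. Then a learner making at most $q$ queries must have $q\eta\ge1/6$.*

*Proof.* Let the oracle answer $c_Q$ whenever this is legal, and $Q(f)$ otherwise. Fix the learner's coins. The answers $c_Q$ determine a list of at most $q$ queries and an output, all independent of $f$. The real run departs from this one with probability at most $q\eta$. Averaging over the coins gives $2/3\le1/2+q\eta$. ∎

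The second is a form of the pairwise-independence bound of [CGKM22].

**Lemma 2** (Classical queries). *Partition $\mathcal X$ into sets $B_j$. Let $f$ be random, with $(-1)^{f}$ equal to a sign $s_j$ on $B_j$, and with $\mathbb E\,s_is_j=0$ for $i\ne j$. For a classical query $\phi$, put $c_\phi=\frac12\mathbb E_x[\phi(x,0)+\phi(x,1)]$. Then*
$$\mathbb E_f\,(\phi(f)-c_\phi)^2\le\sum_j\mu(B_j)^2 .$$

*Proof.* We have $\phi(f)-c_\phi=\sum_js_ja_j$, where $a_j=\frac12\mathbb E_x[\mathbf 1_{B_j}(x)(\phi(x,0)-\phi(x,1))]$. The second moment is $\sum_ja_j^2$, and $|a_j|\le\mu(B_j)$. ∎

## 3 Main Results

Section 3.1 proves the exponential separation. Sections 3.2 and 3.3 treat general symmetries and the tolerance parameter. The three sections are independent of one another.

### 3.1 Learning permutation-invariant functions

Let $\mathcal X=\{0,1\}^{n\times n}$ be the set of adjacency matrices of directed graphs. The weight of a row is the out-degree of its vertex. Let $y_k(A)\in\mathbb F_2$ be the parity of the number of rows of weight $k$. For $S\subseteq\{0,\dots,n\}$, put
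$$g_S(A)=\sum_{k\in S}y_k(A)\pmod 2 .$$
These permutation-invariant functions form the class $\mathcal C_n$ of [NKA26]. We use the subclass
$$\mathcal W_n=\{g_S:S\subseteq W\},\qquad W=\mathbb Z\cap(n/2,\ n/2+m],\qquad m=\lfloor\sqrt n/2\rfloor .$$
Note that $|W|=m$. Write $y=(y_k)_{k\in W}$, and let $e_k$ be the standard basis vectors of $\mathbb F_2^W$. Throughout this section, $n$ exceeds an absolute constant that does not depend on $\tau$.

For $k\in W$, define $T_kA$ by **complementing the first row of $A$ whose weight is $k$ or $n-k$**. If there is no such row, set $T_kA=A$. Call $A$ *good* if it has such a row for every $k\in W$, and *bad* otherwise.

**Lemma 3** (Row complementation). *Each $T_k$ is an involution that preserves goodness and preserves $y_l$ for $l\in W\setminus\{k\}$. If $A$ is good, then $y(T_kA)=y(A)+e_k$. Moreover, for every $z\in\mathbb F_2^W$,*
$$\mu(\mathrm{bad})\ \le\ 2^{-m-1}\ \le\ \mu(y=z)\ \le\ 2^{-m+1}.\tag{1}$$

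*Proof.* Complementing a row of weight $d$ preserves the pair $\{d,n-d\}$. So $T_k$ preserves goodness, and a second application selects the same row. When a row is selected, the number of rows of weight $k$ changes by one. The only other count that changes is that of weight $n-k$, which is not in $W$. This proves the first two sentences.

The maps $T_k$ therefore give bijections between the sets $\{A\text{ good}:y(A)=z\}$. Hence $y$ is exactly uniform on good graphs, and (1) follows from its first inequality.

By Stirling's formula, uniformly for $k\in W$,
$$2^{-n}\binom nk=(1+o(1))\sqrt{\frac2{\pi n}}\;e^{-2(k-n/2)^2/n}\ \ge\ \frac{0.4}{\sqrt n},$$
because $\sqrt{2/(\pi e)}>0.48$. The rows are independent, so
$$\mu(\mathrm{bad})\le m\,(1-0.8/\sqrt n)^n\le m\,e^{-1.6m}\le m\,4^{-m}\le2^{-m-1}.\qquad∎$$

The upper bound on $\mu(y=z)$ gives classical hardness.

**Theorem 4** (Classical hardness). *For every $\tau>0$, an SQ algorithm that learns $\mathcal W_n$ to error at most $1/4$ needs at least $\tau^22^m/12$ queries. The same bound therefore holds for $\mathcal C_n$.*

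*Proof.* Choose $S\subseteq W$ uniformly. On the set $B_z=\{y=z\}$, the function $(-1)^{g_S}$ equals $s_z=(-1)^{\sum_{k\in S}z_k}$, and $\mathbb E\,s_zs_{z'}=0$ for $z\ne z'$. By Lemma 2 and (1), every classical query satisfies
$$\mathbb E_S\,(\phi(g_S)-c_\phi)^2\le\max_z\mu(B_z)\le2^{1-m}.\tag{2}$$
For a fixed hypothesis $h$, take $\phi(A,b)=(-1)^{h(A)+b}$, which has $c_\phi=0$. Error at most $1/4$ means $\phi(g_S)\ge1/2$. By (2) and Markov's inequality, this has probability at most $2^{3-m}\le1/2$. By (2) again, Lemma 1 applies with $\eta=2^{1-m}/\tau^2$. ∎

The quantum learner asks whether $T_k$ changes the label. The observable $|A,b\rangle\mapsto|T_kA,b\rangle$ has value $1$ if $k\notin S$, and at most $\mu(\mathrm{bad})$ if $k\in S$. This already handles each fixed $\tau<1/2$ for large $n$. To cover all $\tau<1/2$ at once, we change a few entries so as to cancel the contribution of the bad graphs.

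**Theorem 5** (Quantum guarantee). *For every $\tau\in(0,1/2)$, a deterministic QSQ algorithm learns $\mathcal W_n$ exactly with $m$ nonadaptive queries. Each query can be measured with $\mathrm{poly}(n)$ gates and ancillas.*

*Proof.* For $k\in W$, define
$$M_k|A,b\rangle=\begin{cases}-|A,b\rangle&\text{if }b=1\text{ and }y(A)\in\{0,e_k\},\\[2pt] |T_kA,b\rangle&\text{otherwise.}\end{cases}$$
By Lemma 3, $T_k$ preserves the condition $y(A)\in\{0,e_k\}$. So $M_k$ is a signed permutation matrix with $M_k^2=I$, and it is therefore Hermitian of norm one.

The value $M_k(g_S)$ is an average over graphs. A graph $A$ contributes $-1$ if $(A,g_S(A))$ falls in the first case. Otherwise it contributes $\mathbf 1[g_S(T_kA)=g_S(A)]$.

- If $k\notin S$, the first case never occurs and $T_k$ preserves $g_S$. Hence $M_k(g_S)=1$.
- If $k\in S$, graphs with $y=e_k$ contribute $-1$, and all other good graphs contribute $0$. By (1), $M_k(g_S)\le\mu(\mathrm{bad})-\mu(y=e_k)\le0$.

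Thus $k\in S$ exactly when the oracle's answer is below $1/2$.

For efficiency, write $M_k|w\rangle=\pm|\pi(w)\rangle$. The sign and the involution $\pi$ are computable in polynomial time by counting, so they have polynomial-size reversible circuits [Ben73]. Apply the sign, and then
$$|w,0\rangle\mapsto|w,\pi(w)\rangle\mapsto|\pi(w),w\rangle\mapsto|\pi(w),0\rangle ,$$
where the last step repeats the first. This implements $M_k$ as a unitary, and a Hadamard test measures it. ∎

Theorems 4 and 5 prove Theorem 1.

**Discussion.** The next statement explains why we passed to a subclass. It also shows that the full class still gives an exponential separation, for approximate learning at inverse-polynomial tolerance. Its proof is in Appendix A.1.

**Proposition 1** (The full class).

1. *If $\tau\ge\sqrt{2n\,2^{-n}}$, no number of quantum queries suffices to learn $\mathcal C_n$ exactly.*
2. *If $\tau\le1/(8n^2)$, then $n+1$ quantum queries suffice to learn $\mathcal C_n$ to error at most $2n^2\tau$.*

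Restricting the algorithm of [NKA26] to $\mathcal W_n$ would not repair it. Its observables have no matrix entries between different graphs, so their values are those of classical queries, and Theorem 4 applies to them.

### 3.2 Learning general symmetries

Let a group act on $\mathcal X=\{0,1\}^n$ through $\rho$, with orbits $O_1,\dots,O_r$. Put $p_j=\mu(O_j)$ and $p_{\max}=\max_jp_j$. Let $\mathcal C_\rho$ be the class of Boolean functions that are constant on orbits. For a uniform $f\in\mathcal C_\rho$, the signs $s_j=(-1)^{f(O_j)}$ are independent and uniform.

Here a learner succeeds if it outputs a hypothesis of error below $1/2$. Alternatively, one may ask for a state at trace distance below $1/2$ from $\psi_f$. In both metrics $f$ and $1-f$ are at distance one. So a fixed output succeeds for at most half of the targets, as Lemma 1 requires.

**Diagonal observables.** The classical bound is due to [KLL+24].

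**Theorem 6.** *For every $\tau>0$, learning $\mathcal C_\rho$ takes at least $\tau^2/(6\sum_jp_j^2)$ classical queries.*

*Proof.* Apply Lemma 2 to the orbits, and then Lemma 1 with $\eta=\tau^{-2}\sum_jp_j^2$. ∎

**General observables.** As in [NKA26], we write the label qubit in the basis $|\pm\rangle$. We then expand the state vector in the signs $s_j$, which removes the case analysis over blocks of the observable.

**Theorem 7.** *For every $\tau>0$, learning $\mathcal C_\rho$ takes at least*
$$\frac{\tau^2}{12\,p_{\max}}=\frac{\tau^2|\mathcal X|}{12\max_j|O_j|}$$
*quantum queries.*

*Proof.* Put $s_0=1$ and
$$v_0=\frac1{\sqrt{2|\mathcal X|}}\sum_{x\in\mathcal X}|x,+\rangle,\qquad v_j=\frac1{\sqrt{2|\mathcal X|}}\sum_{x\in O_j}|x,-\rangle\quad(1\le j\le r).$$
Then $\psi_f=\sum_{j=0}^rs_jv_j$. These vectors are orthogonal, their squared norms sum to one, and $\|v_j\|^2=p_j/2$ for $j\ge1$. For any quantum query $M$,
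$$M(f)=\sum_{i=0}^r\langle v_i,Mv_i\rangle+2\sum_{0\le i<j\le r}s_is_j\operatorname{Re}\langle v_j,Mv_i\rangle .$$
The products $s_is_j$ with $i<j$ are orthonormal and have mean zero. Bessel's inequality, applied to each $Mv_i$, gives
$$\operatorname{Var}_fM(f)\le4\sum_{i\ge0}\sum_{j\ge1}|\langle v_j,Mv_i\rangle|^2\le2p_{\max}\sum_{i\ge0}\|Mv_i\|^2\le2p_{\max}.$$
Apply Lemma 1 with $c_M=\mathbb E_fM(f)$ and $\eta=2p_{\max}/\tau^2$. ∎

**Discussion.** The calculation in [NKA26, Appendix B.3] omits the terms with $1\le i<j$. The proof above shows that this affects only the constant. Their example shows that the order of the variance is sharp: the rank-two observable exchanging the unit vectors along $v_0$ and $v_j$ has value $s_j\sqrt{p_j}$.

### 3.3 Advantage in the tolerance parameter

A quadratic gap between usable classical and quantum tolerances appears in [AHS23] for planted bicliques. The setting below, and the arguments for its first two parts, are those of [NKA26]. The proof is in Appendix A.2.

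**Theorem 8** (Tolerance-based advantage). *Let $\mathcal S$ consist of at least two Boolean functions with disjoint supports, each of measure $\zeta<0.4$. Let $2\zeta<\tau<\sqrt{2\zeta-\zeta^2}$.*

1. *No SQ algorithm identifies the target.*
2. *A QSQ algorithm identifies it with $|\mathcal S|-1$ queries.*
3. *If $\zeta\le1/16$ and $\tau=\sqrt\zeta$, at least $|\mathcal S|/192$ quantum queries are needed.*

For example, take the indicators of the $2^t$ subcubes obtained by fixing the first $t\ge4$ bits. They are invariant under permutations of the other bits, and part 3 applies with $\zeta=2^{-t}$. So the bound $O(\log|\mathcal S|)$ of [NKA26, Theorem 8] fails with an absolute constant. If its constant may depend on $\zeta$, it follows from part 2, since $|\mathcal S|\le1/\zeta$.

## 4 Conclusion and Open Problems

Row complementation accounts for both sides of the permutation-invariant separation. It makes the central parity bits nearly uniform, and it lets a quantum query test each bit separately. The construction uses two features of the input distribution: the rows are independent, and complementing a row preserves its probability. Undirected graphs lack the first feature and sparse graphs lack the second. It would be interesting to find equally short proofs in those settings.

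## A Deferred Proofs

Theorems 1 and 2 do not depend on this appendix. Both proofs below use Helstrom's formula [Hel76]. If $\mu(f\ne g)=d$, then $\langle\psi_f|\psi_g\rangle=1-d$. The difference of the two projectors has nonzero eigenvalues $\pm\sqrt{2d-d^2}$, so
$$\max_{\|M\|\le1}|M(f)-M(g)|=2\sqrt{2d-d^2}.\tag{3}$$

### A.1 Proof of Proposition 1

*Part 1.* The functions $g_\emptyset$ and $g_{\{0\}}$ are distinct, since they differ on a matrix with exactly one zero row. They agree on every matrix with no zero row, so $d\le n2^{-n}$. By (3), their values on any query differ by at most $2\tau$. The oracle can return the midpoint for both targets, and then one of them is identified with probability at most $1/2$.

*Part 2.* For $0\le k<n$, let $N_k$ be the observable that flips $A_{11}$ when the other entries of the first row have weight $k$, and is zero on all other basis states. Put $b_k=2^{1-n}\binom{n-1}k$. The flip exchanges the row weights $k$ and $k+1$. So $N_k(g_S)$ is $0$ if exactly one of $k,k+1$ lies in $S$, and is $b_k$ otherwise.

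One query decides between these cases for each $k$ in $K=\{k:b_k>2\tau\}$. This set is an interval by unimodality, and it is nonempty because $\max_kb_k\ge1/n$. We thus find a set $S'$ that agrees on $K\cup(K+1)$ either with $S$ or with its complement.

With probability at least $1-2n^2\tau\ge3/4$, the last $n-1$ entries of every row have weight in $K$. On this event every row has weight in $K\cup(K+1)$, so $g_S+g_{S'}$ is a constant $c\in\mathbb F_2$. The query $\phi(A,b)=(-1)^{g_{S'}(A)+b}$ then has a value of sign $(-1)^c$ and magnitude at least $1/2$, which reveals $c$. Output $g_{S'}+c$. ∎

### A.2 Proof of Theorem 8

*Part 1.* Every classical query satisfies $|\phi(f)-\phi(0)|\le2\zeta<\tau$ for all $f\in\mathcal S$, where $0$ is the zero function. The oracle can therefore answer $\phi(0)$ whatever the target.

*Part 2.* Distinct members of $\mathcal S$ disagree on measure $2\zeta$. By (3), some query separates their values by $2\sqrt{4\zeta-4\zeta^2}>2\tau$. Any answer is inconsistent with at least one of the two, and it is always consistent with the target. So each query eliminates a wrong candidate.

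*Part 3.* The vectors $w_f=\psi_f-\psi_0$, for $f\in\mathcal S$, are orthogonal and satisfy $\|w_f\|^2=2\zeta$. For any quantum query $M$,
$$|M(f)-M(0)|\le2|\langle w_f,M\psi_0\rangle|+2\zeta .$$
If the left side exceeds $\sqrt\zeta$, then $|\langle w_f,M\psi_0\rangle|^2>\zeta/16$, because $2\zeta\le\sqrt\zeta/2$. By Bessel's inequality these squares sum to at most $2\zeta$, so this happens for at most $32$ targets. Apply Lemma 1 to a uniform target, with $c_M=M(0)$ and $\eta=32/|\mathcal S|$. ∎
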